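# The Limit of Variance-Reduced Heavy Ball Power Iteration with Constant Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many data passes variance-reduced heavy ball power iteration needs. Let $\kappa=\sigma^2/(n\Delta^2)$, where $n$ is the number of data vectors, $\sigma^2$ the sampling variance and $\Delta$ the eigen-gap, and suppose $1\le\kappa\le1/\Delta$. We consider constant parameters, periodic exact products, sampling with replacement and a Gaussian start. The last iterate is judged by the ratio of expectations of Kim and Klabjan.

We construct a dataset on which every tuning of their VR HB Power needs $\tilde\Omega(\kappa^{1/2})$ passes, a bound already attained with zero momentum. Removing the step that resets the momentum in each epoch lowers the cost to $\tilde O(\kappa^{1/3})$ on every dataset. Our main result is that the exponent $1/3$ cannot be improved by any control variate formed from exact products, even with unlimited memory and full knowledge of the data. The underlying trade-off between samples and exact products also holds in probability when the iteration count is fixed and the dimension and mini-batch size grow.

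## 1. Introduction

Given data vectors $a_1,\dots,a_n\in\mathbb R^d$, principal component analysis (PCA) asks for the leading eigenvector $u_1$ of $C=\frac1n\sum_i a_ia_i^T$. We scale the data so that $\lambda_1=1$ and assume $\Delta=1-\lambda_2\in(0,1/2]$. Power iteration needs $\tilde O(1/\Delta)$ passes over the data. With heavy ball momentum (Power+M, Xu et al., 2018), it needs $\tilde O(\Delta^{-1/2})$.

Variance reduction replaces most products with $C$ by sampled products. Its cost is governed by
$$\sigma^2=\Big\|\frac1n\sum_i(a_ia_i^T-C)^2\Big\|,\qquad \kappa=\frac{\sigma^2}{n\Delta^2}.$$
Shamir (2015) brought this technique to PCA, and Xu et al. (2018) combined it with momentum for large mini-batches. Kim and Klabjan (2019) added a step size. For their algorithm, VR HB Power, they proved linear convergence of
$$\mathcal E(w)=\frac{\sum_{l\ge2}E[(u_l^Tw)^2]}{E[(u_1^Tw)^2]}$$
at every mini-batch size. Their later explicit tuning (Kim and Klabjan, 2020) gives $\tilde O(1+\kappa)$ passes, up to the choice of variance parameter.

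Accelerated shift-and-invert needs only $\tilde O(1+\kappa^{1/4})$ passes, with $\operatorname{tr}C$ in place of $\sigma^2$ (Garber et al., 2016; see also Allen-Zhu, 2018). It does so by solving a sequence of linear systems. In this paper, we ask how much of this gap can be closed while keeping the simple heavy ball update. Table 1 gives the answer.

**Table 1.** Worst-case passes for $1\le\kappa\le1/\Delta$, without logarithmic factors. The lower bounds concern $\mathcal E$ and the class of Section 2.

| Algorithm | Upper bound | Lower bound | Reference |
|---|---|---|---|
| VR HB Power, earlier analysis | $\kappa$ | | Kim and Klabjan (2020) |
| VR HB Power, best tuning | $\kappa^{1/2}$ | $\kappa^{1/2}$ | this paper |
| Best reset period and control variate | $\kappa^{1/3}$ | $\kappa^{1/3}$ | this paper |
| Accelerated shift-and-invert | $\kappa^{1/4}$ | | Garber et al. (2016) |

The closest lower bounds treat different models. Kidambi et al. (2018) and Morwani et al. (2026) bound stochastic heavy ball for least squares without variance reduction. Aguié et al. (2026) give tight noise conditions for the accelerated power method under adversarial noise. Simchowitz et al. (2018) bound all algorithms that use only exact products. Jin et al. (2025) study the trade-off between exact products and samples from the side of upper bounds.

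The difficulty in our setting is that the algorithm controls its own noise: if it can predict its iterates, the noise vanishes. We show that it cannot. Heavy ball damps fast oscillations no more strongly than slow ones, so a single sampling error spreads the later iterates over more dimensions than the exact products can cover. This is a time–bandwidth argument in the spirit of Landau and Pollak (1962).

We make three contributions.

1. We give one dataset on which every method in the class must satisfy $NR\min\{R,k\}=\tilde\Omega(\sigma^2/\Delta^2)$ to reach $\mathcal E<1$, unless $R=\tilde\Omega(\min\{d,\Delta^{-1/2}\})$. Here $N$ counts samples, $R$ counts exact products, and $k$ is the number of epochs between resets. In the exceptional case, exact products alone already suffice, up to logarithms.
2. We match the resulting pass bound for $k=\infty$ by removing the reset from VR HB Power. With a linear control variate in an initial phase, this method also converges with probability $0.9$ from a random start.
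3. We match it for $k=1$ with zero momentum. Hence, in the range of Table 1, the momentum of VR HB Power saves at most logarithmic factors in worst-case passes.

Section 2 defines the class, Section 3 states the results, and Section 4 selects parameters. The proofs of Section 3 are in the supplementary material.

## 2. Algorithm

An *anchor* is a vector whose exact product with $C$ has been computed. Let $C_t$ be the average of $a_ia_i^T$ over $b$ fresh, independent, uniform indices.

> **Algorithm 1.** Heavy ball power iteration with general variance reduction
>
> **Parameters:** step size $\eta\in(0,1]$, momentum $\beta\in[0,1]$, mini-batch size $b$, epoch length $m$, reset period $k\in\{1,2,\dots,\infty\}$.
>
> Start from $w_0$, with $w_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. If $m$ divides $t$, choose a new anchor.
> 2. If $k<\infty$ and $km$ divides $t$, *reset*: the new anchor is $v_t=w_t$, and $w_{t+1}=(1-\eta)w_t+\eta Cw_t$.
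> 3. Otherwise, choose $v_t$ in the span of all anchors so far, draw $C_t$, and set
> $$g_t=Cv_t+C_t(w_t-v_t),\qquad w_{t+1}=2\big((1-\eta)w_t+\eta g_t\big)-\beta w_{t-1}.$$

The anchors and the vectors $v_t$ may depend arbitrarily on the dataset, the history and an independent random seed. We assume only finite second moments. The range $\beta\le1$ is the one in which the noiseless $u_1$ component does not oscillate. Scaling to $\lambda_1=1$ merely reparametrizes $\eta$ and $\beta$.

A run uses $R=\lceil T/m\rceil$ exact products and $N=bT$ samples, that is, $R+N/n$ passes.

Write $\underline t=m\lfloor t/m\rfloor$. VR HB Power is the case $k=1$ with the projection rule of Xu et al. (2018),
$$v_t=\frac{w_{\underline t}^Tw_t}{\|w_{\underline t}\|^2}\,w_{\underline t},\tag{1}$$
where $v_t=0$ if $w_{\underline t}=0$. The class also contains the usual SVRG estimator, extrapolation from several anchors, and projection onto all past anchors.

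## 3. Convergence Analysis

We write $E_t$ for expectation given everything before $C_t$ is drawn, and $E_{-1}$ for expectation given only the seed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. As in Kim and Klabjan (2019), $\mathcal E$ is evaluated on unnormalized iterates.

### 3.1. Lower Bound

Fix integers $D,J\ge1$, and let $\Delta=2^{-J-1}$ and $d=1+DJ$. Let $C$ be diagonal, with eigenvalues $1$ and
$$1-2^j\Delta(1+l/D),\qquad 0\le j<J,\quad 0\le l<D.$$
The $D$ coordinates with a given $j$ form *band* $j$. All eigenvalues exceed $1/2$.

Put $a_i=C^{1/2}\tau^{(i)}$, where a uniform element of the list $\tau^{(1)},\dots,\tau^{(n)}\in\{\pm1\}^d$ has 4-wise independent uniform coordinates. Such a list exists with length at most $8d^2$ (Alon et al., 1986), and hence with any multiple of that length. Since $\|a_i\|^2=\operatorname{tr}C$,
$$\sigma^2=\|(\operatorname{tr}C)C-C^2\|\in[DJ/2,\,DJ].$$

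We run Algorithm 1 on this dataset from $w_0\sim\mathcal N(0,I)$, under the budget
$$R\le c_0\min\{D,\Delta^{-1/2}\},\qquad NR\min\{R,k\}\le c_0D/\Delta^2.\tag{2}$$
Three absolute constants are fixed in order: $K_0$ is large, $K_1$ is large in terms of $K_0$, and $c_0$ is small in terms of both. Hidden constants never depend on $c_0$. Note that (2) forces $D\ge1/c_0$.

Define
$$\zeta=\sqrt{1-\beta},\quad \rho=1+\zeta,\quad \ell=\min\Big\{km,\frac1\zeta,\frac1{\sqrt{\eta\Delta}}\Big\},\quad T_0=\frac1{\eta\Delta\ell},\quad \bar m=\min\{m,T_0\}.$$
Here $\ell$ is the useful lifetime of the momentum, and $T_0\ge(\eta\Delta)^{-1/2}\ge\ell$ is the time needed to separate $u_1$ from $u_2$.

For $s\ge0$, the normalized sampling error and its scale are
$$\xi_s=2\eta\rho^{-s}(C_s-C)(w_s-v_s),\qquad \nu_s=\frac{4\eta^2\rho^{-2s}}b\|C^{1/2}(w_s-v_s)\|^2.$$
Both vanish at resets. Set $\xi_{-1}=\rho w_0$ and $\nu_{-1}=\rho^2$.

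Let $U_j$ and $P_j$ solve $f_{j+1}=2xf_j-\beta f_{j-1}$ with $(U_0,U_1)=(0,1)$ and $(P_0,P_1)=(1,x)$. With $x_l=1-\eta+\eta\lambda_l$, linearity gives
$$\rho^{-t}w_{t,l}=\sum_{s=-1}^{t-1}G_{x_l}(t,s)\,\xi_{s,l}.\tag{3}$$
If no reset lies strictly between $s$ and $t$, then $G_x(t,s)=\rho^{s-t}U_{t-s}(x)$. If the resets strictly between them are $r_1<\dots<r_e$, then
$$G_x(t,s)=\rho^{s-t}\,U_{r_1-s}(x)\,P_{km}(x)^{e-1}P_{t-r_e}(x).$$
We set $G_x(t,s)=0$ for $t\le s$.

**Lemma 3.1.** *We have $E_s\xi_s=0$ and $E_s\xi_s\xi_s^T\preceq2\nu_sI$. Fix a band and let $D\ge13$. With conditional probability at least $1/26$, at least $D/26$ of its coordinates satisfy $\xi_{s,l}^2\ge\nu_s/8$. This probability tends to one, uniformly, as $D,b\to\infty$.*

Thus the choice of $v_s$ controls the size of the error, but cannot keep it out of any band.

**Lemma 3.2.** *If $0<t-s\le T_0/8$ and $1-2\eta\Delta\le x\le1$, then $G_x(t,s)\ge\frac12G_1(t,s)$.*

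Recent errors therefore affect each coordinate of band $0$ about as much as they affect $u_1$. It remains to show that recent errors dominate old ones.

For the next two lemmas, assume (2) and $T>T_0/16$. We distinguish two cases:
$$\begin{aligned}
&\text{(A) } \bar m\le K_0\ell:&& L=12\lfloor\ell/384\rfloor,&& h=\bar m/K_1;\\
&\text{(B) } \bar m> K_0\ell:&& L=12\lfloor\bar m/384\rfloor,&& h=\ell.
\end{aligned}$$
Lemma A.1 shows that $1\le L\le km$. We can therefore cut the times $0,1,\dots$ into windows $W_i=[t_i,t_{i+1})$ with lengths in $[L,2L]$, so that every reset occurs at some $t_i$. Add the window $W_{-1}=\{-1\}$, with $t_{-1}=-1$.

Let $O_i=[t_i+L/4,\,t_i+L/2)$, which contains $p=L/4$ times. At most $q=\min\{R,\lceil3L/m\rceil\}$ anchors are added after $t_i$ and before the end of $O_{i+1}$, provided that end is at most $T$. Let $j_s\le\infty$ be the distance from $s$ to the first later reset, and let $\alpha_s=\min\{j_s,h\}$.

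**Lemma 3.3.** *There is a band with the following properties for every $i\ge-1$. For $t_i\le s<t_{i+1}+L/2$, let $\mathbf G_s$ be the $D\times p$ matrix $(G_{x_l}(t,s))$, with $l$ in the band and $t\in O_{i+1}$.*

1. *Every entry of $\mathbf G_s$ is $\lesssim\alpha_s$ in absolute value.*
2. *If $s\in W_i$, then for every subspace of $\mathbb R^p$ of dimension at most $2q$, all but $D/50$ rows of $\mathbf G_s$ are at distance $\gtrsim\alpha_s\sqrt p$ from it.*

This says that the response to one error is far from low rank. The next lemma extends this to a sum of errors whose sizes are chosen adaptively. Let $Q_i=\sum_{s\in W_i}\alpha_s^2E\nu_s$, and let $Q_i'\le Q_i$ be the same sum over $t_i\le s<t_i+L/2$.

**Lemma 3.4.** *If $i\ge-1$ and $t_{i+1}+L/2\le T$, then $Q'_{i+1}\ge2Q_i$.*

The noise thus outgrows the leading eigenvector, which gives the main result.

**Theorem 3.5.** *There is an absolute constant $c_0>0$ with the following property. Run Algorithm 1 on the dataset above from $w_0\sim\mathcal N(0,I)$, with any parameters and $T\ge1$ satisfying (2), and with any anchors and control variates.*

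*(a) We have $\mathcal E(w_T)\ge c_0D\ge1$.*

*(b) Along any sequence of such runs with $\Delta,T$ fixed and $D,b\to\infty$, the ratio $(u_1^Tw_T)^2/\|w_T\|^2$ tends to zero in probability.*

Since $\mathcal E(w_0)=DJ$, such a run improves on a random guess by at most a logarithmic factor. Both $R$ and $N/n$ are at most the number of passes, and $D\ge\sigma^2/J$. Negating (2) therefore gives the following.

**Corollary 3.6.** *On this dataset, any run with $\mathcal E(w_T)<1$ satisfies*
$$R+\frac Nn\gtrsim\min\Big\{D,\ \Delta^{-1/2},\ \max\Big\{\Big(\frac\kappa J\Big)^{1/3},\Big(\frac{\kappa}{kJ}\Big)^{1/2}\Big\}\Big\}.$$

Take $D=\lceil\Delta^{-1/2}\rceil$. The shortest list above has $\kappa\gtrsim\Delta^{-3/2}/J$. For small $\Delta$, its multiples realize every $\kappa\in[1,1/\Delta]$ within a factor of two. This proves the lower bounds in Table 1.

### 3.2. Upper Bounds

Now let the dataset be arbitrary. Take $k=\infty$, anchors $w_{\underline t}$, and $\beta=\mu^2$ with $\mu=1-\eta\Delta$. This is the momentum used by Kim and Klabjan (2019). Define $\gamma>0$ and $\chi$ by
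$$\cosh\gamma=1/\mu,\qquad \chi=\frac{16\eta^2\sigma^2m^2}{b\gamma}.$$
Then $\sqrt{\eta\Delta}\le\gamma\le2\sqrt{\eta\Delta}$. We assume $\gamma m\le1$ in Lemma 3.7 and Theorem 3.8.

With $z_t=\mu^{-t}w_t$, $r_t=\mu^{-t}(w_t-v_t)$ and $B=((1-\eta)I+\eta C)/\mu$, the update reads
$$z_{t+1}=2Bz_t-z_{t-1}+\psi_t,\qquad \psi_t=\frac{2\eta}\mu(C_t-C)r_t,\qquad E_t\|\psi_t\|^2\le\frac{\chi\gamma}{m^2}\|r_t\|^2.\tag{4}$$
Write $z_t=\theta_tu_1+y_t$ with $y_t\perp u_1$, and let $\theta_t^\pm=\theta_t-e^{\mp\gamma}\theta_{t-1}$. We use the energies
$$H_t=\|y_t\|^2+\|y_{t-1}\|^2-2y_t^TBy_{t-1},\qquad \Phi_t=H_t+(\theta_t^-)^2+\frac{\gamma^2}{12}\|y_{t-1}\|^2.$$

**Lemma 3.7.** *We have $\gamma^2\|y_t\|^2\le18\Phi_t$ and $E_t\Phi_{t+1}\le(1+\gamma/2)\Phi_t+E_t\|\psi_t\|^2$. Suppose that $\chi\le1/1420$ and that rule (1) is used from a multiple $t'$ of $m$ onward. Then for $t\ge t'$,*
$$E\Phi_t\le e^{\gamma(t-t')}E\Phi_{t'},\qquad E\|\psi_t\|^2\le\frac\gamma2e^{\gamma(t-t')}E\Phi_{t'}.$$

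The energy grows at most like $e^{\gamma t}$, while the squared $u_1$ component grows like $e^{2\gamma t}$.

**Theorem 3.8.** *(a) Use rule (1), and let $\chi\le1/1420$. For any start with $E[(u_1^Tw_0)^2]>0$ and all $t\ge1/\gamma$,*
$$\mathcal E(w_t)\lesssim e^{-\gamma t}\,\frac{E\|w_0\|^2}{E[(u_1^Tw_0)^2]}.$$

*(b) There is an absolute constant $c>0$ with the following property. Let $w_0\sim\mathcal N(0,I)$ and $\chi\le c/\log(2d)$. Let $T_1$ be the first multiple of $m$ that is at least $\gamma^{-1}\log(d/c)$. Use $v_t=\mu^{t-\underline t}w_{\underline t}$ for $t<T_1$, and rule (1) afterwards. Then for each $t\ge T_1$, with probability at least $0.9$,*
$$\tan^2\angle(w_t,u_1)\le e^{-\gamma(t-T_1)}.$$

For $k=1$, no momentum is needed to match Corollary 3.6. The next bound is the analogue of the SVRG rate for sums of non-convex functions (Allen-Zhu, 2018).

**Proposition 3.9.** *From a Gaussian start, VR HB Power with $\beta=0$, $b=1$, $m=n$ and $\eta=(3n\sigma^2)^{-1/2}$ reaches $\mathcal E\le\varepsilon<1$ in $O((1+\sqrt\kappa)\log(d/\varepsilon))$ passes.*

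## 4. Practical Considerations

Theorem 3.8 can be applied at any mini-batch size $1\le b\le n$. With a small absolute constant $c'$, choose
$$S=\max\{1,\kappa^{1/3}\},\qquad m=\lceil n/b\rceil,\qquad \eta=\min\Big\{1,\frac{c'}{\Delta m^2S^2}\Big\}.$$
Then $\gamma m\le2\sqrt{c'}$, $\chi\le16c'^{3/2}\kappa/S^3$ and $1/\gamma\lesssim mS+\Delta^{-1/2}$. An iteration costs at most $2b/n$ passes on average. From a Gaussian start, part (a) therefore reaches $\mathcal E\le\varepsilon$ in
$$O\Big(\Big(\frac{nS}b+\frac1{\sqrt\Delta}\Big)\log\frac d\varepsilon\Big)\text{ iterations}\quad\text{and}\quad O\Big(\Big(S+\frac b{n\sqrt\Delta}\Big)\log\frac d\varepsilon\Big)\text{ passes}.$$

The pass count is $O(S\log(d/\varepsilon))$ whenever $b\lesssim nS\sqrt\Delta$. This range includes $b=1$, because $\sigma^2\ge1/2$ by Lemma A.4. When $b\asymp nS\sqrt\Delta\le n$, the iteration count is also that of Power+M. For part (b), the same statements hold with $\kappa\log(2d)$ in place of $\kappa$.

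The exact value of $\lambda_2$ is not needed. The proof of Theorem 3.8 uses only that $\lambda_2,\dots,\lambda_d$ lie in $[0,1-\Delta]$. Overflow is avoided by dividing all stored vectors by a common scalar, which changes no direction.

## 5. Conclusion

For $1\le\kappa\le1/\Delta$, the worst-case pass exponent of VR HB Power under the criterion $\mathcal E$ is $1/2$. Removing the reset lowers it to $1/3$, and no choice of anchors or control variates in Algorithm 1 lowers it further.

We have matched the lower bound for $k=1$ and $k=\infty$, but not for intermediate $k$. Its in-probability form is proved only in the regime of Theorem 3.5(b), where it constrains $N$ and $R$ but gives no bound on passes. Time-varying parameters, and estimators that store sampled products, are outside the class.

## A. Supplementary Material

### A.1. Main Results

The polynomials $U_j$ and $P_j$ are scaled Chebyshev polynomials. They satisfy $P_j'=jU_j$, and their zeros lie in $[-\sqrt\beta,\sqrt\beta]\cap(-1,1)$. For $x=\sqrt\beta\cos\omega$,
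$$U_j=\beta^{(j-1)/2}\frac{\sin j\omega}{\sin\omega},\qquad P_j=\beta^{j/2}\cos j\omega.\tag{5}$$
For $x>\sqrt\beta$, put $\zeta_x=\sqrt{x^2-\beta}$, $\rho_x=x+\zeta_x$ and $\vartheta_x=1-2\zeta_x/\rho_x\in[0,1)$. Then
$$U_j=\rho_x^j\,\frac{1-\vartheta_x^j}{2\zeta_x},\qquad P_j=\rho_x^j\,\frac{1+\vartheta_x^j}2.\tag{6}$$
In particular, by continuity when $\beta=1$,
$$\tfrac12\le\rho^{-j}P_j(1)\le1,\qquad \min\{j,1/\zeta\}\lesssim\rho^{-j}U_j(1)\le\min\{j,1/\zeta\}.\tag{7}$$

**Proof of Lemma 3.1.** The claims are immediate for the Gaussian vector $\xi_{-1}$, and when $\nu_s=0$. Otherwise, let $f$ be the unit vector along $C^{1/2}(w_s-v_s)$. Then $\xi_{s,l}=\sqrt{\lambda_l\nu_s}\,Z_l$, where $Z$ is $b^{-1/2}$ times a sum of $b$ independent copies of the vector $(\tau_l\sum_{j\ne l}\tau_jf_j)_l$. Four-wise independence gives
$$EZ=0,\qquad EZZ^T=I+ff^T-2\operatorname{diag}(f_l^2)\preceq2I,\qquad EZ_l^4\le3(EZ_l^2)^2.$$

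All but at most one coordinate have $EZ_l^2=1-f_l^2\ge1/2$. For these, the Paley–Zygmund inequality gives $\Pr(Z_l^2\ge1/4)\ge1/12$. The fraction of the band with $Z_l^2\ge1/4$ thus has mean at least $1/13$. It is therefore at least $1/26$ with probability at least $1/26$. Each such coordinate has $\xi_{s,l}^2\ge\nu_s/8$.

For the last claim, discard the at most $\sqrt D$ coordinates with $f_l^2>D^{-1/2}$. Every remaining pair $(Z_l,Z_{l'})$ has covariance $I+O(D^{-1/2})$, and its summands have bounded fourth moments. By Lyapunov's central limit theorem, it converges to a standard Gaussian pair, uniformly in $f,l,l'$. Chebyshev's inequality then shows that the fraction converges in probability to $\Pr(|\mathcal N(0,1)|\ge1/2)>1/26$. ∎

**Proof of Lemma 3.2.** By (7), $P_j'(1)/P_j(1)\le2j\min\{j,1/\zeta\}$. The same bound holds for $U_j'(1)/U_j(1)$, because the zeros of $U_j$ interlace those of $P_j$.

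The factors of $f(x)=G_x(t,s)$ have indices at most $km$ that sum to $t-s$. Hence
$$f'(1)/f(1)\le2(t-s)\min\{t-s,km,1/\zeta\}\le T_0\ell/4.$$
In the last step we used that $\ell=T_0$ whenever $\ell=(\eta\Delta)^{-1/2}$.

Let $x_1^*,x_2^*,\dots$ be the zeros of $f$. The nonnegative numbers $(1-x)/(1-x_j^*)$ sum to $(1-x)f'(1)/f(1)\le1/2$. Therefore
$$\frac{f(x)}{f(1)}=\prod_j\Big(1-\frac{1-x}{1-x_j^*}\Big)\ge\frac12.\qquad∎$$

**Proof of Lemma 3.3.** We use Lemma A.1 throughout. For every $\delta\in[\Delta,1/4]$, some band has $1-x_l\in[\eta\delta,4\eta\delta]$, with its points $x_l$ at least $\eta\delta/D$ apart.

All entries of $\mathbf G_s$ have $t-s\le3L$. If $s\in W_i$ and $t_{i+1}$ is a reset, the entries are $\rho^{s-t}U_{j_s}P_{t-t_{i+1}}$, with $j_s\le2L$. In every other case, $\alpha_s=h$ and the nonzero entries are $\rho^{s-t}U_{t-s}$.

*Case (B).* Here $\ell<km$ and $\ell<T_0$, so $h=\ell=1/\zeta$. Also $q=1$ and $\zeta L\ge K_0/64$. Choose the band for
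$$\delta=\frac\zeta{\eta L}=\frac{\Delta T_0}L\in[\Delta,\,1024R\Delta]\subset[\Delta,1/4].$$
For $x\in[1-4\zeta/L,1]$ and large $K_0$, we have $\zeta_x\in[\zeta/2,\zeta]$ and $1-\vartheta_x\in[\zeta/2,4\zeta]$. Since $(\log\rho_x)'=1/\zeta_x$, we can write $\rho_{x_l}/\rho=e^{-\phi_l/L}$, where the $\phi_l$ lie in $[1,8]$ and are at least $1/D$ apart.

Formula (6) now gives $\rho^{-j}U_j\asymp\min\{j,h\}$ and $\rho^{-j}P_j\asymp1$ for $j\le3L$, with constants independent of $K_0$. This proves claim 1. For $s\in W_i$, it also shows that row $l$ is a scalar $\asymp\alpha_s$ times the vector
$$f_l=\big(e^{-\phi_l(t-t_{i+1})/L}\big)_{t\in O_{i+1}},$$
up to an entrywise relative error of at most $\vartheta_{x_l}^{L/4}\le e^{-K_0/512}$.

Suppose that more than $D/50$ of the $f_l$ lie within $\epsilon\sqrt p$ of a two-dimensional subspace. Three of them have exponents pairwise at least $1/200$ apart. The $3\times p$ matrix they form has smallest singular value at most $\epsilon\sqrt{3p}$.

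Group its columns into $p/3$ triples $(t,\,t+L/12,\,t+L/6)$. Each triple is a diagonal matrix with entries in $[e^{-8},1]$ times the Vandermonde matrix with nodes $e^{-\phi_l/12}$. These nodes are separated by an absolute constant, so the smallest singular value is $\gtrsim\sqrt p$. This is a contradiction for a small $\epsilon$ independent of $K_0$. Choosing $K_0$ with $e^{-K_0/512}\le\epsilon/2$ proves claim 2.

*Case (A).* Put $\omega_0=1/h$. Then
$$\frac{K_1}{K_0}\max\{\zeta,\sqrt{\eta\Delta}\}\le\omega_0\le16c_0K_1\sqrt\eta.$$
We may thus choose the band for $\delta=\omega_0^2/\eta$. Since $1-\zeta^2\le\sqrt\beta\le1$, its points are $x_l=\sqrt\beta\cos\omega_l$ with $1-\cos\omega_l\in[\omega_0^2/2,5\omega_0^2]$. So the $\omega_l$ lie in $[\omega_0,4\omega_0]$, and they are at least $\omega_0/(4D)$ apart.

By (5), column $t$ carries the factor $\rho^{-1}(\sqrt\beta/\rho)^{t-s-1}$. This lies in $[1/4,1]$ for $t>s$, because $\zeta L\le1/32$. Removing these factors changes both claims only by constants. Claim 1 then follows from $|\sin j\omega_l|/\sin\omega_l\le\min\{j,2h\}$.

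For $s\in W_i$, row $l$ becomes $A_lf_l$, where $f_l=(\cos(\omega_lt+\phi_l))_t$ for some phase $\phi_l$. We first show that $|A_l|\gtrsim\alpha_s$ for all but $D/100$ rows. Without a reset, $|A_l|=1/\sin\omega_l\ge h/4$. With a reset, $|A_l|=|\sin j_s\omega_l|/\sin\omega_l$, which is at least $j_s/2$ if $j_s\omega_0\le1/4$.

If $j_s\omega_0>1/4$, the separation of the $\omega_l$ bounds the number of $l$ with $j_s\omega_l$ within $10^{-4}$ of $\pi\mathbb Z$ by
$$(j_s\omega_0+2)\Big(1+\frac{8\cdot10^{-4}D}{j_s\omega_0}\Big)\le2L\omega_0+2+0.0072D\le\frac D{100}.$$
Here we used $2L\omega_0\le K_1R\le K_1c_0D$. All other rows have $|A_l|\gtrsim h$.

Next we treat the directions $f_l$. Since $h/p\le256K_0/K_1$, we have $\|f_l\|^2\ge p/2-1/(2\sin\omega_l)\ge p/3$. By Lemma A.2, every unit vector $f\in\mathbb R^p$ satisfies
$$\sum_l(f^Tf_l)^2\le p+8\pi Dh.$$
Sum this over an orthonormal basis of the given subspace. The number of $f_l$ whose squared projection exceeds $p/6$ is then at most
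$$12q+96\pi D\,\frac{qh}p\le12c_0D+96\pi D\,\frac{256K_0+12}{K_1}\le\frac D{100}.$$
The remaining $f_l$ are at distance at least $\sqrt{p/6}$ from the subspace. Together with the amplitude bound, this proves claim 2. ∎

**Proof of Lemma 3.4.** Let $d_r(\cdot)$ denote the Frobenius distance to the matrices of rank at most $r$. Let $X$ have columns $\rho^{-t}w_t$, $t\in O_{i+1}$, restricted to the band of Lemma 3.3. By (3),
$$X=X_0+\sum_{t_i\le s<t_{i+1}+L/2}Y_s,\qquad Y_s=\operatorname{diag}(\xi_s)\mathbf G_s,$$
where $\xi_s$ is restricted to the band and $X_0$ is known before $\xi_{t_i}$ is drawn.

Let $\Pi$ project onto the span of the restricted anchors chosen up to time $t_i$. Its rank is at most $R$. Only $q$ further anchors are available during $O_{i+1}$, so
$$d_q((I-\Pi)X)^2\le\sum_{t\in O_{i+1}}\rho^{-2t}\|w_t-v_t\|^2\le\frac b{2\eta^2}\sum_{t\in O_{i+1}}\nu_t.\tag{8}$$

To eliminate $X_0$, continue the run a second time, independently, from just before $\xi_{t_i}$ is drawn. Call the resulting matrix $X'$ and put $Y=X-X'$. Then
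$$d_{2q}(Y)\le d_q((I-\Pi)X)+d_q((I-\Pi)X')+\|\Pi Y\|_F.\tag{9}$$
The matrix $Y$ is a martingale sum: first the increments of $X$, then the negated increments of $X'$. From now on, $s$ ranges over this combined list.

Let $A=p\sum_s\alpha_s^2\nu_s$, so that $EA=2p(Q_i+Q'_{i+1})$. By Lemma 3.1 and claim 1 of Lemma 3.3, every matrix $F$ determined before increment $s$ satisfies
$$E_s\|FY_s\|_F^2\lesssim p\,\alpha_s^2\nu_s\|F\|_F^2.\tag{10}$$
Hence $E\|Y\|_F^2\lesssim D\,EA$ and $E\|\Pi Y\|_F^2\lesssim R\,EA$.

Let $Y_{<s}$ be the sum of the increments before $s$, and let $\Xi=\sum_sY_{<s}^TY_s$. Then $Y^TY=\sum_sY_s^TY_s+\Xi+\Xi^T$. Take the trace against $I-\Pi'$, where $\Pi'$ projects onto the leading $2q$ right singular vectors of $Y$. This gives
$$d_{2q}(Y)^2\ge\sum_sd_{2q}(Y_s)^2+2\operatorname{tr}\Xi-2\sqrt{2q}\,\|\Xi\|_F.\tag{11}$$
We have $E\operatorname{tr}\Xi=0$. By Lemma A.3, (10), the Cauchy–Schwarz inequality and Doob's inequality,
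$$E\|\Xi\|_F\lesssim E\big[A^{1/2}\max_s\|Y_{<s}\|_F\big]\lesssim\big(EA\cdot E\|Y\|_F^2\big)^{1/2}\lesssim\sqrt D\,EA.$$

Now let $s\in W_i$, and suppose that the event of Lemma 3.1 holds. For every subspace of dimension $2q$, at least $D/26-D/50$ rows both have $\xi_{s,l}^2\ge\nu_s/8$ and satisfy claim 2 of Lemma 3.3. So on this event,
$$d_{2q}(Y_s)^2\gtrsim Dp\,\alpha_s^2\nu_s.\tag{12}$$

Square (9), take expectations, and insert (11), (12) and $q\le R\le c_0D$. For constants $c_1,c_2>0$ independent of $c_0$, we obtain
$$E\,d_q((I-\Pi)X)^2\ge Dp\big(c_1Q_i-c_2\sqrt{c_0}\,(Q_i+Q'_{i+1})\big).$$
Since $\alpha_t=h$ on $O_{i+1}$, inequality (8) yields
$$\big(\Gamma^{-1}+c_2\sqrt{c_0}\big)Q'_{i+1}\ge\big(c_1-c_2\sqrt{c_0}\big)Q_i,\qquad \Gamma=\frac{2\eta^2h^2Dp}b.\tag{13}$$
Lemma A.1 gives $\Gamma\gtrsim1/c_0$, so the claim holds for small $c_0$. ∎

**Proof of Theorem 3.5.** (a) Let $\Sigma=\sum_{s<T}G_1(T,s)^2E\nu_s>0$. Let $\Sigma'$ be the part of this sum with $T-s\le T_0/8$. By (3), orthogonality of martingale differences, and Lemmas 3.1 and 3.2,
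$$\rho^{-2T}E[(u_1^Tw_T)^2]\le2\Sigma,\qquad \rho^{-2T}\sum_{l\in\text{band }0}E[w_{T,l}^2]\gtrsim D\Sigma'.$$
It suffices to prove $\Sigma\lesssim\Sigma'$. If $T\le T_0/16$, then $\Sigma=\Sigma'$.

Otherwise $T>2L$. Let $W_I$ be the last window contained in $[0,T)$. Then $T-t_I\le4L\le T_0/8$, so every $s\ge t_I$ is counted in $\Sigma'$.

For $t_I\le s<t_I+L/2$, the product $G_1(T,s)$ has a factor $U_j$ with $j\ge L/2$ and at most one factor $P_j$. By (7), $G_1(T,s)\gtrsim\ell=(\ell/h)\alpha_s$. Thus $\Sigma'\gtrsim(\ell/h)^2Q'_I$.

For $s\in W_i$ with $i<I$, (7) gives
$$G_1(T,s)\le\min\{j_s,\,T-s,\,1/\zeta\}\lesssim\min\{j_s,(I-i)\ell\}\le(I-i)\frac\ell h\,\alpha_s.$$
The middle step uses $L\le\ell$ in case (A) and $1/\zeta=\ell$ in case (B). Lemma 3.4 gives $Q_i\le2^{i-I}Q'_I$. Therefore
$$\Sigma-\Sigma'\lesssim\frac{\ell^2}{h^2}Q'_I\sum_{j\ge1}j^22^{-j}\lesssim\Sigma'.$$
Hence $\mathcal E(w_T)\gtrsim D$, and (a) follows for small $c_0$.

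(b) Define $Q_i,Q_i',\Sigma,\Sigma'$ with $\nu_s$ in place of $E\nu_s$. We write $O_P(\cdot)$ for bounds that hold up to a factor bounded in probability. The numbers of steps, windows and anchors are now bounded, and so is $p$. All the events of Lemma 3.1 therefore hold simultaneously with probability tending to one.

Suppose $T>T_0/16$. In the proof of Lemma 3.4, enlarge the range of $\Pi$ to include the columns of $X_0$, and take $Y=X-X_0$. The rank of $\Pi$ stays bounded, (8) still holds, and
$$d_{2q}(Y)\le d_q((I-\Pi)X)+\|\Pi Y\|_F.$$
The conditional Markov inequality applied to (10) gives $\|Y_{<s}\|_F^2=O_P(DA)$, $\|\Pi Y\|_F^2=O_P(A)$ and $\|\Xi\|_F=O_P(\sqrt D\,A)$. Also $|\operatorname{tr}\Xi|\le\sqrt p\,\|\Xi\|_F$.

So (11) and (12) give (13) for the random sums, with $O_P(D^{-1/2})$ in place of $c_2\sqrt{c_0}$. With probability tending to one, $Q'_{i+1}\ge2Q_i$ for all relevant $i$, and the argument of (a) gives $\Sigma\lesssim\Sigma'$. If $T\le T_0/16$, again $\Sigma=\Sigma'$.

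By (3), $\rho^{-2T}(u_1^Tw_T)^2=O_P(\Sigma)$. We also have $|G_x|\le G_1$ on $[0,1]$, by (5) and by monotonicity on $[\sqrt\beta,1]$. Expand the squared norm of (3) over band $0$. The diagonal terms sum to $\gtrsim D\Sigma'$ by Lemmas 3.1 and 3.2. The cross terms are $O_P(\sqrt D\,\Sigma)$ by the covariance bound of Lemma 3.1. Hence $(u_1^Tw_T)^2/\|w_T\|^2=O_P(1/D)$. ∎

**Proof of Lemma 3.7.** On $u_1^\perp$ we have $0\preceq B\preceq I$, so $H_t\ge\frac12\|y_t-y_{t-1}\|^2$. Moreover,
$$H_{t+1}-H_t=\|y_{t+1}-By_t\|^2-\|By_t-y_{t-1}\|^2.$$
Together with (4), this gives
$$E_tH_{t+1}=H_t+E_t\|(I-u_1u_1^T)\psi_t\|^2,\qquad \theta^\pm_{t+1}=e^{\pm\gamma}\theta_t^\pm+u_1^T\psi_t.\tag{14}$$
Since $\gamma\le1$, Young's inequality gives
$$\frac{\gamma^2}{12}\|y_t\|^2\le\Big(1+\frac\gamma2\Big)\frac{\gamma^2}{12}\|y_{t-1}\|^2+\frac\gamma2H_t.$$
The first two claims follow from this and (14).

Rule (1) picks the best multiple of the anchor. Using $\gamma m\le1$, we get
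$$\|r_t\|\le\|z_t-e^{\gamma(t-\underline t)}z_{\underline t}\|\le e\sum_{\underline t<j\le t}\|z_j-e^\gamma z_{j-1}\|.$$
Each term satisfies
$$\|z_j-e^\gamma z_{j-1}\|^2\le(\theta_j^-)^2+4H_j+8\gamma^2\|y_{j-1}\|^2\le96\Phi_j.$$
By (4),
$$E\|\psi_t\|^2\le710\chi\gamma\max_{t'\le j\le t}E\Phi_j\le\frac\gamma2\max_{t'\le j\le t}E\Phi_j.$$
The remaining claims follow by induction on $t$. ∎

**Proof of Theorem 3.8.** (a) Since $\Phi_0=\|w_0\|^2$, Lemma 3.7 gives $E\|y_t\|^2\le18\gamma^{-2}e^{\gamma t}E\|w_0\|^2$. By (4),
$$E[\theta_t\mid w_0]=\theta_0\,\frac{\sinh((t+1)\gamma)}{\sinh\gamma}.$$
Jensen's inequality gives $E\theta_t^2\gtrsim\gamma^{-2}e^{2\gamma t}E\theta_0^2$ for $\gamma t\ge1$. Dividing proves (a).

(b) In the first phase we bound second moments in operator norm, as Jain et al. (2016) do for Oja's method. Put $\psi_{-1}=w_0$ and $\epsilon_s=e^{-2\gamma(s+1)}\|E\psi_s\psi_s^T\|$, so that $\epsilon_{-1}=1$.

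By (4), $z_t-z_{t-1}=\sum_{s<t}V_{t-s}\psi_s$, where the $V_j$ are polynomials in $B$. On $u_1^\perp$, the eigenvalues of $V_j$ are $\cos((j-\frac12)\omega)/\cos(\omega/2)$ with $\omega\in[0,\pi/2]$. On $u_1$, the eigenvalue is $\cosh((j-\frac12)\gamma)/\cosh(\gamma/2)$. Hence $\|V_j\|^2\le2e^{2\gamma(j-1)}$.

For $t<T_1$, the residual $r_t=z_t-z_{\underline t}$ is a sum of at most $m$ such differences. The $\psi_s$ are uncorrelated, so
$$\|Er_tr_t^T\|\le2m^2e^{2\gamma t}\sum_{s<t}\epsilon_s.$$
Since $C_t$ is independent of $r_t$, we have $\|E\psi_t\psi_t^T\|\le\chi\gamma m^{-2}\|Er_tr_t^T\|$. Thus $\epsilon_t\le2\chi\gamma\sum_{s<t}\epsilon_s$, and for small $c$,
$$\sum_{0\le s<T_1}\epsilon_s\le e^{2\chi\gamma T_1}-1\lesssim c\log(1/c).\tag{15}$$
By (14), $E(\theta_t^+)^2\le2e^{2\gamma t}$ for $t\le T_1$.

The difference $\theta_j-\theta_{j-1}$ lies between $\theta_j^-$ and $\theta_j^+$, so $\|z_j-z_{j-1}\|^2\le2\Phi_j+(\theta_j^+)^2$. Let $\bar\Phi_t=\max_{j\le t}E\Phi_j$. For $t<T_1$, Lemma 3.7 and (4) give
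$$\bar\Phi_{t+1}\le(1+\gamma)\bar\Phi_t+2\chi\gamma e^{2\gamma t}.$$
Since $\bar\Phi_0=d$, it follows that
$$E\Phi_{T_1}\le de^{\gamma T_1}+2\chi e^{2\gamma T_1}\lesssim c\,e^{2\gamma T_1}.$$

Now apply Lemma 3.7 with $t'=T_1$. It gives $\sum_{s\ge T_1}\epsilon_s\lesssim c$. Together with (14) and (15), we obtain for every $t\ge T_1$
$$E\Phi_t\lesssim c\,e^{2\gamma t}e^{-\gamma(t-T_1)},\qquad E(e^{-\gamma t}\theta_t^+-\theta_0)^2\le\sum_{s\ge0}\epsilon_s\lesssim c\log(1/c).$$
Also $\Pr(|\theta_0|\ge0.06)\ge0.95$. For small $c$, Markov's inequality shows that with probability at least $0.9$,
$$|\theta_t^+|\ge0.05\,e^{\gamma t}\qquad\text{and}\qquad\Phi_t\le10^{-6}e^{2\gamma t}e^{-\gamma(t-T_1)}.$$
On this event, the identity $2\theta_t\sinh\gamma=e^\gamma\theta_t^+-e^{-\gamma}\theta_t^-$ gives $|\theta_t|\ge0.02\,e^{\gamma t}/\gamma$. The claim follows from $\|y_t\|^2\le18\Phi_t/\gamma^2$. ∎

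**Proof of Proposition 3.9.** Lemma A.4 gives $\eta\le1$. Remove the deterministic powers of $2$ from the iterates, and index one epoch by $0\le t\le m$. Then $w_{t+1}=Mw_t+\psi_t$, where $M=(1-\eta)I+\eta C$, $E_t\psi_t=0$, and
$$E_t\|\psi_t\|^2\le\frac{\|w_t-w_0\|^2}{3m}.$$
Let $V=\max_tE\|w_t-w_0\|^2$. Since $0\preceq M\preceq I$, we have $V\le E\|(I-M^m)w_0\|^2+V/3$. The total noise in the epoch is thus at most $V/3\le\frac12E\|(I-M^m)w_0\|^2$.

Note that $(I-M^m)u_1=0$, and that $f^2+(1-f)^2/2\le(1+f)/2$ on $[0,1]$. Each epoch therefore multiplies the numerator of $\mathcal E$ by at most
$$\frac{1+(1-\eta\Delta)^m}2\le\frac{1+e^{-1/\sqrt{3\kappa}}}2.$$
The denominator does not decrease, and an epoch costs two passes. ∎

### A.2. Technical Lemmas

**Lemma A.1.** *Assume (2) and $T>T_0/16$. Then*
$$\frac{T_0}{\bar m}\le16R,\qquad \sqrt\eta\,\bar m\ge\frac1{16c_0},\qquad \frac{\eta^2h^2DL}b\gtrsim\frac1{c_0}.$$
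*Moreover, $L\in[\ell/64,\ell/32]$ in case (A) and $L\in[\bar m/64,\bar m/32]$ in case (B). In both cases, $L\le\min\{km,T_0/32\}$ and $h\le\min\{\ell,L/2\}$.*

**Proof.** The first bound follows from $R\ge\max\{1,T/m\}$. The second follows from the first, since $\sqrt\eta\,T_0\ge\Delta^{-1/2}\ge R/c_0$. In particular $\bar m$ is large, and in case (A) so is $\ell$. This gives the bounds on $L$. The bounds on $h$ follow when $K_0\ge128$ and $K_1\ge128K_0$.

We have $\ell/\bar m\le T_0/\bar m\le16R$ and $\ell/\bar m\le k$. Hence
$$\frac{c_0D}{\Delta^2}\ge NR\min\{R,k\}\ge\frac{bT_0^2}{16^3\,\bar m}\max\Big\{1,\frac\ell{\bar m}\Big\}.$$
Substituting $T_0=1/(\eta\Delta\ell)$ gives $\eta^2D\,\ell\bar m\min\{\ell,\bar m\}/b\gtrsim1/c_0$. In both cases $h^2L\gtrsim\ell\bar m\min\{\ell,\bar m\}$, which proves the third bound. ∎

**Lemma A.2** (large sieve; Montgomery and Vaughan, 1973). *If the real numbers $\omega_l$ are at least $\delta$ apart modulo $2\pi$, and $t$ ranges over $p$ consecutive integers, then*
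$$\sum_l\Big|\sum_tf_te^{\mathrm i\omega_lt}\Big|^2\le\Big(p+\frac{2\pi}\delta\Big)\sum_t|f_t|^2.$$

**Lemma A.3** (a case of Lenglart, 1977). *Let $\Xi=\sum_s\Xi_s$ be a finite sum of matrix martingale differences, and let $V=\sum_sE_s\|\Xi_s\|_F^2$. Then $E\|\Xi\|_F\le3E\sqrt V$.*

**Proof.** Stop the sum just before its accumulated conditional variance exceeds $u^2$. Chebyshev's inequality for the stopped sum gives
$$\Pr(\|\Xi\|_F>u)\le\Pr(V>u^2)+E\min\{V/u^2,1\}.$$
Integrating over $u>0$ gives $E\sqrt V+2E\sqrt V$. ∎

**Lemma A.4.** *Every dataset satisfies $\sigma^2\ge\lambda_1\lambda_2$.*

**Proof.** Let $\Pi$ project onto the span of $u_1$ and $u_2$, and let $a$ be a uniform data vector. Then
$$2\sigma^2\ge\operatorname{tr}\big(\Pi\,E(aa^T-C)^2\big)\ge E\|\Pi a\|^4-\lambda_1^2-\lambda_2^2\ge(\lambda_1+\lambda_2)^2-\lambda_1^2-\lambda_2^2=2\lambda_1\lambda_2.\qquad∎$$
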